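# Fixed-Point Decoding of Cyclic Linear Hidden Markov Models over Small Alphabets in o(mn) Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closed contour has no starting point, so a Hidden Markov Model must score all its cyclic shifts. For a linear model with $n$ states and a sequence of length $m$, Palazón, Marzal and Vilar compute this Viterbi score in $O(mn\log n)$ time, and later planar graph algorithms give $O(mn\log\log m)$. We go below the size $mn$ of the trellis. We work on the word RAM, with log-probabilities given as fixed-point numbers of $O(1)$ words. For an alphabet of $w$ symbols, let $k=\max\{2,\log m/\log(w+1)\}$. We find an optimal cyclic alignment deterministically in $O(m+mn(\log k)^c/\sqrt k)$ time, where $c$ is an absolute constant. This is $O(m+mn/(\log m)^{1/2-o(1)})$ for chain codes and other fixed alphabets, and $O(mn)$ for every alphabet.

**Keywords:** Cyclic Sequences, Hidden Markov Models, Viterbi Score, Monge Matrices.

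## 1 Introduction

Many shape classifiers code a contour as a sequence, such as an 8-direction chain code, and score it against one Hidden Markov Model (HMM) per class. The score should not depend on where the contour was cut open.

Palazón, Marzal and Vilar [1] achieve this with Cyclic Linear HMMs. Their Theorem 1 shows that the model can be shifted in place of the sequence. With the divide-and-conquer method of Maes [2], which also appears in [3], it gives the Viterbi score in $O(mn\log n)$ time.

Other lines of work bear on this bound. The extended trellis can be glued into a cylinder, so the shortest-cycle algorithm for directed planar graphs of Mozes et al. [5], which builds on [4], gives $O(mn\log\log m)$ time. Cyclic string comparison takes $O(mn)$ time or less when the weights are integers of constant size [6,7], but accurate log-probabilities are not of that kind. For non-cyclic alignment and decoding, tabulating short blocks of symbols saves a logarithmic factor [8,9]. When $n\ge m^{\varepsilon}$, the $\log n$ rounds of Maes' method use up that saving.

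Can all the cyclic shifts be scored in less time than it takes to fill one trellis? We show that they can, for small alphabets and fixed-point log-probabilities on the word RAM. Theorem 2 gives the time
$$O\big(m+mn(\log k)^c/\sqrt k\big),\qquad k=\max\{2,\log m/\log(w+1)\},$$
where $w$ is the alphabet size. The answer is exact for the given fixed-point values. We make no claim for arbitrary real numbers.

The algorithm works in phases, as scaling algorithms do [11]. Each phase recursively solves a coarser trellis with approximate costs, which are computed several to a word [12]. Computing them afresh in every phase would cancel the gain. The central step, Lemma 7, shows that they can be reused, so that all the phases together cost little more than one. We also use products of Monge distance matrices [10] and access to such matrices through range sums [13]. Gorbachev [14] uses approximations of Monge matrices for a different purpose, approximate edit distance.

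Section 2 states the problem and Section 3 collects the tools. Sections 4 and 5 construct the coarse trellis. Section 6 completes the algorithm, and Section 7 concludes.

## 2 Hidden Markov Models for Cyclic Sequences

A Linear HMM (LHMM) $\lambda$ has emitting states $1,\dots,n$ and starts in state 1. State $j$ emits a symbol $v$ with probability $b_j(v)$. It then stays with probability $a_{jj}$ or advances with probability $a_{j,j+1}$, and advancing from state $n$ ends the sequence. Let $P(x|\lambda)$ be the probability of the best alignment of $x=x_1\dots x_m$, and let $\sigma$ be the cyclic shift. By [1, Lemma 1], the Viterbi score of the Cyclic LHMM is
$$P([x]\,|\,[\lambda])=\max_{0\le s<m}P(\sigma^s(x)\,|\,\lambda).$$
We assume $n\le m$, since otherwise the score is zero.

Our machine is the word RAM with multiplication. Its word length $\omega\ge\log(mnw)$ is a power of two, and logarithms are binary. Each probability is given by its *cost*, its negative logarithm in fixed point. After scaling, a cost is $\infty$ or a non-negative integer of $O(\omega)$ bits, and it can be looked up in constant time.

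**Problem 1.** Find an alignment of minimum cost between $\lambda$ and a cyclic shift of $x$.

The *extended trellis* has nodes $(t,u)$, where $t$ is the layer and $u\ge0$ stands for the state $j=1+(u\bmod n)$. From $(t-1,u)$ there is an arc to $(t,u)$ with the cost of $b_j(x_t)a_{jj}$, and an arc to $(t,u+1)$ with the cost of $b_j(x_t)a_{j,j+1}$. The following restates Theorem 1 of [1].

**Lemma 1.** *The optimum of Problem 1 is the minimum over $0\le s<n$ of the distance from $(0,s)$ to $(m,s+n)$.*

*Proof:* Such a path advances from state $n$ exactly once. Reading it cyclically from the next arc gives an alignment of a shift of $x$, with the same cost. Conversely, reading an alignment of a shift cyclically from $x_1$ gives such a path. ∎

We replace $\infty$ by an $O(\omega)$-bit integer larger than the cost of any finite path, and call arcs of that cost *forbidden*.

## 3 Banded Trellises

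Merging $r$ consecutive steps of the extended trellis gives the following structure. Let $\bar n$ be the least power of two with $\bar n\ge2n$.

**Definition 1.** Let $r$ and $T$ be powers of two with $Tr\ge2n$. An *$r$-trellis* has layers $0,\dots,T$, each with nodes $0,\dots,\bar n$. There is an arc from $(t-1,u)$ to $(t,v)$ exactly when $0\le v-u\le r$. It has an integer cost $E_t(u,v)$, and $E_t=\infty$ elsewhere. Each $E=E_t$ is *Monge*:
$$E(u,v)+E(u',v')\le E(u,v')+E(u',v)\qquad(u\le u',\ v\le v').\tag{1}$$
To *solve* the trellis is to find a shortest path from $(0,s)$ to $(T,s+n)$ for every $0\le s\le n$.

We put $V=T\bar n$. Throughout, $r\ge r_0$ for a sufficiently large constant power of two $r_0$. The notation $\tilde O$ hides factors polynomial in $\log r$, and **not** in $\log n$.

A *rectangle* is a set $[u_0,u_1]\times[v_0,v_1]$, with $u_0<u_1$ and $v_0<v_1$, all of whose pairs are arcs. Its *mass* is
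$$E(u_0,v_1)+E(u_1,v_0)-E(u_0,v_0)-E(u_1,v_1).$$
A rectangle with both sides of length 1 is a *cell*, and its mass is its *density*. The mass of a rectangle is the sum of the densities of its cells. Thus (1) says exactly that all densities are non-negative.

A *region* consists of an interval of nodes in each of several consecutive layers, and its *size* is its number of nodes. A *pass* starts with values $\varphi$ on the first layer of a region and computes within it
$$\varphi_t(v)=\min_u\big(\varphi_{t-1}(u)+E_t(u,v)\big).$$
The smallest minimiser is the *parent* $\pi_\varphi(v)$. The *slack* of an arc is
$$\mathrm{sl}_\varphi(u,v)=\varphi_{t-1}(u)+E_t(u,v)-\varphi_t(v)\ge0.$$
Replacing costs by slacks does not change masses. Backward passes are symmetric. We compare paths layer by layer.

**Lemma 2.**

(a) *The pointwise minimum and maximum of two paths together cost at most as much as the two paths.*

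(b) *If a path starts weakly below another and later lies strictly above it, their tails can be exchanged without increasing the total cost.*

(c) *Parents are non-decreasing in $v$. If $\varphi-\psi$ is finite and non-decreasing on a layer, then $\pi_\varphi\le\pi_\psi$, and $\varphi-\psi$ is non-decreasing on the next layer.*

(d) *Let $v\le v'$. If $\pi_\varphi(v')\le u$, then $\mathrm{sl}_\varphi(u,v')\le\mathrm{sl}_\varphi(u,v)$. If $\pi_\varphi(v)\ge u$, then $\mathrm{sl}_\varphi(u,v)\le\mathrm{sl}_\varphi(u,v')$.*

*Proof:* For (a) and (b), apply (1) where the paths cross. If $v<v'$ and $\pi_\varphi(v')<\pi_\varphi(v)$, then (1) makes $\pi_\varphi(v')$ a minimiser for $v$, a contradiction. Adding a non-decreasing function cannot increase a smallest minimiser, so $\pi_\varphi\le\pi_\psi$.

It remains for (c) to show $\varphi_t(v)+\psi_t(v')\le\varphi_t(v')+\psi_t(v)$ when $v<v'$. Let $u=\pi_\varphi(v')$ and $u'=\pi_\psi(v)$. If $u\le u'$, bound the left side using the arcs $(u,v)$ and $(u',v')$, and apply (1). Otherwise use $(u',v)$ and $(u,v')$, and apply the monotonicity of $\varphi-\psi$.

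For (d), apply (1) to the slacks in row $u$ and in the row of the stated parent. One term on the right is zero, and all terms are non-negative. ∎

By (a), any connected pair of nodes has a *lowest* shortest path. It is found by following parents, and it is monotone in its endpoints. The region between two ordered shortest paths contains a shortest path for every connected pair of endpoints in it. Also, shortest paths with ordered endpoints can be put in order by taking running maxima. By (b), the distance matrix between any two layers of a region is Monge, so (c) and (d) apply to it too.

**Lemma 3.**

(a) *A pass over a region of size $Z$ takes $\tilde O(Z)$ operations and cost look-ups.*

(b) *An $r$-trellis can be solved with $\tilde O(V\log\bar n)$ of them.*

(c) *Take two layers $\ell$ apart, where $R=\ell r\le\min(r^4,n)$. The lowest shortest paths for a coordinatewise non-decreasing list of $O(n)$ connected pairs can be found with $\tilde O(\ell n)$ of them.*

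*Proof:* (a) Find the parents in each layer by bisection, using monotonicity. A node has at most $r+1$ candidates, so all but the last $O(\log r)$ rounds together take linear time. Each remaining round also takes linear time.

(b) This is Maes' method. Find the path for the middle pair and recurse on each side of it. The regions of one round have total size $O(V)$.

(c) Remove duplicates and group the pairs $(u,v)$ by $\lfloor(u+v)/R\rfloor$. There are $O(n/R)$ groups. Each has at most $R$ pairs, whose paths lie in a region of width $O(R)$. Apply Maes' method to each group. ∎

### 3.1 Packed arithmetic

Suppose $r<\log^2n$. Let $L$ be the largest power of two not exceeding $\sqrt r/\log^3r$, and set
$$p=\omega/L\ge\log^3r,\qquad K=2^p.$$
For large $r_0$, the number $K$ exceeds every fixed power of $r$ that occurs below.

A *float* is an integer $\mu K^e$ whose mantissa $\mu$ has a bounded number of base-$K$ digits. Our numbers have $O(\omega)$ bits, so a float occupies $O(p)$ bits and $\Theta(L)$ floats fit in a word. Rounding to five leading digits has relative error below $K^{-4}$. An ordinary integer is rounded in $O(\log L)$ time by binary search.

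We use the following standard simulation, based on packed sorting [12].

**Lemma 4.** *Consider a synchronous parallel machine with $S\le K$ processors, $O(S)$ registers of $O(p)$ bits, concurrent reads and exclusive writes. It may add, subtract, compare, use Boolean operations, and shift by an amount common to all processors. One step can be simulated in $O((1+S/L)\log^2S)$ time.*

*Proof:* Store the registers in fields with guard bits, $\Theta(L)$ to a word. A local instruction takes $O(1)$ word operations per word, with a mask selecting the active processors. So does one of the $O(\log^2S)$ stages of a bitonic sorting network. To access memory, sort the requests together with the registers by address, pass values along equal addresses by doubling, and sort back. ∎

Packed arrays can also be moved into narrower fields, by $O(\log L)$ shift-and-mask rounds per word.

The parallel machine finds the sign of a signed sum of $O(1)$ floats, and its value to relative error $2K^{-4}$, in $O(1)$ steps. It adds the terms exactly in order of decreasing exponent. It stops when the partial sum is non-zero and the remaining terms are a sufficiently large constant number of digits below it.

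**Definition 2.** An $r$-trellis with $O(\omega)$-bit costs is *presented* if:

1. any cost can be obtained in $O(\log^2r)$ time; and
2. when $r<\log^2n$, each row of densities is available as a packed array of floats of relative error at most $K^{-3}$.

We will solve a presented trellis in $\tilde O(V\sqrt r)$ time. Lemma 3(b) does so if $r\ge\log^2n$. Until Theorem 1 we therefore assume $r<\log^2n$ and put
$$R=r^4,\qquad\ell=R/r.$$
Since $r_0$ is large, so is $n$. Hence $R\le n$, and $\ell$ divides $T$.

## 4 Strips and Their Potentials

For $0\le s,z\le n$, let $D(s,z)$ be the distance from $(0,s)$ to $(T,z+n)$. This matrix is finite and Monge. The *excess* of a path is its cost minus the distance between its endpoints. For $a\le b$, define
$$M(a,b)=D(a,b)+D(b,a)-D(a,a)-D(b,b)\ge0.$$

The algorithm maintains a growing set of *cuts* in $[0,n]$, initially $\{0,n\}$. For each cut $s$ it keeps a shortest path $C_s$ from $(0,s)$ to $(T,s+n)$, and it keeps these paths in order. Consecutive cuts $a<b$ bound a *strip* of mass $M(a,b)$. Each phase will add cuts so as to reduce these masses.

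A phase begins with two passes $\alpha$ and $\beta$ over the whole trellis. Put
$$\Lambda(s,z)=D(s,z)-D(s+1,z),$$
which is non-decreasing in $z$. Set $\alpha_0(0)=\beta_0(0)=0$. For each strip $[a,b]$ and $a\le s<b$, set
$$\alpha_0(s+1)-\alpha_0(s)=\Lambda(s,b),\qquad\beta_0(s+1)-\beta_0(s)=\Lambda(s,a).$$
For $s\ge n$, both increments equal a fixed number exceeding twice the absolute cost of every path.

Two backward passes between $C_a$ and $C_b$ give the increments and the mass of a strip. So all of this takes $\tilde O(V)$ time.

**Lemma 5.** *Let $s,z$ lie in a strip $[a,b]$. On any path from $(0,s)$ to $(T,z+n)$, the total $\alpha$-slack is at most the excess plus $M(a,b)$. The same holds for $\beta$.*

*Proof:* Let $f(u)$ be $\alpha_0(u)$ plus the distance from $(0,u)$ to $(T,z+n)$. The total slack is the excess plus $f(s)-\min f$.

For $u<n$, we have $f(u+1)-f(u)=\Lambda(u,z')-\Lambda(u,z)$, where $z'$ is an end of the strip containing $u$ and $u+1$. This is non-positive for $u<a$ and non-negative for $u\ge b$. Also $f(u)\ge f(n)$ for $u>n$. So $f$ attains its minimum in $[a,b]$.

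The total variation of $f$ on $[a,b]$ is at most
$$\sum_{a\le u<b}\big(\Lambda(u,b)-\Lambda(u,a)\big)=M(a,b).$$
The argument for $\beta$ is identical. ∎

Divide the trellis into *chunks* of $\ell$ steps. Their distance matrices form an $R$-trellis, which we cannot afford to compute. Fix a chunk and let $G$ be its matrix. From now on, $\pi_\alpha,\pi_\beta,\mathrm{sl}_\alpha,\mathrm{sl}_\beta$ refer to $G$. The parents are obtained by composing those of the single steps.

**Lemma 6.** *If $\alpha',\beta'$ belong to a later phase than $\alpha,\beta$, then $\pi_\alpha\le\pi_{\alpha'}\le\pi_{\beta'}\le\pi_\beta$.*

*Proof:* Strips only shrink, and $\Lambda(s,z)$ is non-decreasing in $z$. So $\alpha_0-\alpha'_0$, $\alpha'_0-\beta'_0$ and $\beta'_0-\beta_0$ are non-decreasing. Apply Lemma 2(c). ∎

## 5 The Coarse Trellis

We approximate $G$ with an error that is small compared with $\mathrm{sl}_\alpha+\mathrm{sl}_\beta$. The approximation is assembled from tables on rectangles.

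### 5.1 Choosing the rectangles

Let $Q=[u_0,u_1]\times[v_0,v_1]$ be a rectangle of $G$. Its *tube* is the region of the chunk between the lowest shortest paths for $(u_0,v_0)$ and $(u_1,v_1)$. The tube contains the lowest shortest path for every pair in $Q$, and hence the tubes of all subrectangles. The perimeter of $Q$ is at most twice the size of its tube.

A *chain* is a list of rectangles in which the corner $(u_1,v_1)$ of each is coordinatewise at most the corner $(u_0,v_0)$ of the next. Their tubes overlap only on their bounding paths, so their total size is $O(\ell n)$.

**Definition 3.** The rectangle $Q$ is *pinched* if $\pi_\alpha(v_1)>u_0$ and $\pi_\beta(v_0)<u_1$. It is *thin* if one of its sides has length 1.

A rectangle containing a pinched rectangle is pinched. By Lemma 6, a pinched rectangle stays pinched in later phases.

We use rectangles whose sides are dyadic intervals. The *roots* are the maximal squares of this kind, and they partition the cells. The square $[ih,(i+1)h]\times[jh,(j+1)h]$ consists of arcs exactly when $1\le j-i\le R/h-1$. It can be maximal only at the two extreme values of $j-i$. So the roots form $O(\log R)$ chains.

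In each phase we grow a tree from each root:

1. If $Q$ is thin or unpinched, it is a leaf.
2. Otherwise, if halving one of its sides produces an unpinched half, its children are the halves of such a split.
3. Otherwise all four halves are pinched. We call $Q$ *full* and split it either way.

The leaves partition the cells.

**Lemma 7.** *The distinct rectangles that occur in these trees, over all phases together, have tubes of total size $O(\ell n\log^4R)$.*

*Proof:* The *shape* of a rectangle is its pair of side lengths. There are $O(\log^2R)$ shapes.

We first show that the rectangles of one shape that are ever full form a chain. Let $\pi$ be $\pi_\alpha$ in the last phase. By Lemma 6, every rectangle that is ever pinched has $\pi(v_1)>u_0$ and $\pi(v_0)<u_1$. Apply this to the four halves of a full rectangle with centre $(\bar u,\bar v)$:
$$u_0<\pi(\bar v)<u_1,\qquad\pi(v_0)<\bar u<\pi(v_1).$$
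For a fixed shape, the first condition shows that the column interval determines the row interval, monotonically. The second shows that different column intervals have different row intervals. So these rectangles form a chain.

Call a rectangle an *origin* if it is a root or a half of a rectangle that is ever full. The tubes of the origins have total size $O(\ell n\log^2R)$.

In each phase, assign every internal node to its nearest ancestor, possibly itself, that is a root or a child of a full node. We claim that, over all phases, an origin is assigned at most one rectangle of each shape.

Let $Q$ and $Q'$ be two such rectangles, with $Q'$ assigned no earlier than $Q$. Then $Q$ is still pinched in the phase of $Q'$. Descend from the origin to $Q'$ in that phase. Every split on the way uses rule 2, and the child we follow is pinched, so the other child is unpinched. Since $Q$ is dyadic and has the shape of $Q'$, at each split it lies inside one child. It cannot lie in the unpinched one. Hence $Q=Q'$.

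So each origin accounts for $O(\log^2R)$ internal nodes, each with at most four possible children. All their tubes lie in the tube of the origin. ∎

The tubes of the roots are found by Lemma 3(c). Every other tube is found by two passes in the tube of its parent. Over all chunks, the trees and tubes of a phase therefore take $\tilde O(V)$ time.

### 5.2 Tables on the leaves

A leaf $Q$ that is not thin is unpinched. If $\pi_\alpha(v_1)\le u_0$, we give it *type $\alpha$* and the *anchor* $(u^*,v^*)=(u_0,v_1)$. Otherwise $\pi_\beta(v_0)\ge u_1$, and we give it *type $\beta$* and the anchor $(u^*,v^*)=(u_1,v_0)$. On $Q$, define
$$F(u,v)=G(u,v)+G(u^*,v^*)-G(u,v^*)-G(u^*,v).\tag{2}$$
This is the mass of the rectangle spanned by $(u,v)$ and the anchor. It is non-negative, and it vanishes on the row and column of the anchor.

**Lemma 8.** *If the tube of $Q$ has size $Z$, then in $\tilde O(Zr/L)$ time we can compute a packed table of floats $\tilde F$ with $|\tilde F-F|\le K^{-2}F$ on $Q$.*

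*Proof:* We work inside the tube, whose nodes have local names of $O(\log R)$ bits. A backward pass gives $G(\cdot,v^*)$. Run an exact pass $\psi$ starting from the values $-G(u,v^*)$. Since $F\ge0$ and $F(u^*,v)=0$, it ends with the values $G(u^*,v)-G(u^*,v^*)$. Hence $F$ is the $(\min,+)$ product of the $\ell$ matrices of $\psi$-slacks. We approximate this product on the machine of Lemma 4, with $O(Zr)$ processors.

*Single steps.* The difference
$$\Delta(u,v)=\mathrm{sl}_\psi(u,v+1)-\mathrm{sl}_\psi(u,v)$$
is non-increasing in $u$, and its successive drops are densities of the given trellis. For each $v$, locate its change of sign by binary search and compute the adjacent values exactly. If the sign does not change, use the end nearest to zero. Every $|\Delta(u,v)|$ is the absolute value of one of these numbers plus a sum of densities.

By Lemma 2(d), each row of slacks first falls and then rises, and the parents locate its minimum. Compute that minimum exactly. Every slack in the row is the minimum plus a sum of terms $|\Delta(u,v)|$.

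These $O(Z)$ exact numbers are computed and rounded in $\tilde O(Z)$ time. The packed densities are loaded in $O(Zr/L)$ time. Parallel prefix sums then give all the slacks. No subtraction occurs, so their relative error is at most $2K^{-3}$.

*Sizes of the products.* Multiply the matrices along a balanced binary tree. Consider a product of $h$ steps, and let $\nu$ be the larger of its two end widths. It has at most $\nu\min(\nu,hr+1)$ finite entries. Adjacent layers of a tube differ in width by at most $r$. So at least $\min(h,\nu/2r)$ of its layers have width at least $\nu/2$. The number of entries is therefore $O(r)$ times the size of that part of the tube, and each level of the tree has $O(Zr)$ entries.

*One product.* Fix a row $u$ of the product of $H_1$ and $H_2$, and put
$$f(q,v)=H_1(u,q)+H_2(q,v),\qquad g(v)=\min_qf(q,v).$$
The exact matrix $f$ is Monge. Suppose we can obtain approximations $\tilde f$ of relative error at most $\gamma$, a small power of two.

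By Lemma 2(d), the composed parents split the finite part of $g$ into a non-increasing piece and a non-decreasing piece. We treat the second, the first being symmetric. We bisect its columns, keeping an interval $I$ of candidates such that, at depth $d$,
$$\min_{q\in I}f(q,v)\le(1+8\gamma)^d g(v)\tag{3}$$
for all the current columns $v$.

At the middle column $\bar v$, output $\mu=\min_{q\in I}\tilde f(q,\bar v)$. Let $q^+$ be the largest $q\in I$ with $\tilde f(q,\bar v)\le(1+4\gamma)\mu$. If $q^\circ$ is an exact minimiser in $I$, then
$$q^\circ\le q^+,\qquad f(q^+,\bar v)\le(1+8\gamma)f(q^\circ,\bar v).$$

For $v<\bar v$, keep the candidates $q\le q^+$. By (1), this loses nothing. For $v>\bar v$, keep the candidates $q\ge q^+$. For a discarded $q$ with $f(q,v)$ finite, (1) gives
$$f(q^+,v)\le f(q,v)+f(q^+,\bar v)-f(q,\bar v)\le f(q,v)+8\gamma f(q^\circ,\bar v).$$
Since $g(\bar v)\le g(v)$, inequality (3) holds at depth $d+1$. The outputs thus have relative error $O(\gamma\log R)$.

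At each depth, the candidate intervals of a piece overlap only at their ends. So the number of evaluations is linear in the number of finite entries of $H_1$ and of the product. Prefix sums allocate the processors and segmented minima do the rest, in $\tilde O(1)$ parallel steps.

After at most $\log R$ levels, the relative error is at most $(O(\log R))^{\log R}K^{-3}$. This is at most $K^{-2}$, because $\log K\ge\log^3r$. Lemma 4 gives the time bound. ∎

The table $\tilde F$ need not be Monge, but a small correction makes it so. Put $i=|u-u^*|$ and $j=|v-v^*|$, and define the integer table
$$F^+=(K+ij)\,\tilde F.$$

**Lemma 9.** *The densities of $F^+$ are non-negative, and $|F^+-KF|\le2R^2F$.*

*Proof:* In the coordinates $(i,j)$, the function $F$ is non-decreasing in both arguments. Write $F_{ab}=F(i+a,j+b)$, and let $\delta=F_{11}-F_{10}-F_{01}+F_{00}\ge0$ be the density of a cell. The density of $(K+ij)F$ on that cell is
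$$(K+ij)\delta+i(F_{11}-F_{01})+j(F_{11}-F_{10})+F_{11}\ \ge\ F_{11}.$$
Replacing $F$ by $\tilde F$ changes it by at most $4\cdot2K\cdot K^{-2}F_{11}\le F_{11}$. Finally, $|F^+-KF|\le(ij+2/K)F\le2R^2F$. ∎

### 5.3 Assembling the tables

For each non-thin leaf $Q$, put $X_Q=F^+-KF$ on $Q$. Extend $X_Q$ to all arcs by clamping each coordinate to the corresponding side of $Q$. The *coarse trellis* has the matrices
$$G'=KG+\sum_QX_Q.$$

**Lemma 10.** *The coarse trellis is an $R$-trellis, and every arc $e$ satisfies*
$$|G'(e)-KG(e)|\le2R^4\big(\mathrm{sl}_\alpha(e)+\mathrm{sl}_\beta(e)\big).\tag{4}$$
*It can be presented in $\tilde O(V)$ time per phase, plus $\tilde O(Vr/L)$ time for all phases together.*

*Proof:* *Monge property.* The function $X_Q$ has zero density outside $Q$. So $G'$ has the densities of $F^+$ on a non-thin leaf, and those of $KG$ on a thin leaf. All are non-negative.

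*Error.* Let $Q$ have type $\alpha$, and suppose $X_Q(u,v)\ne0$. Then
$$u_0<u\le v<v_1\le u_0+R.$$
Leaves of the same type have distinct anchors, so there are at most $R^2$ such leaves. The value of $F$ at the clamped point is at most the mass of $[u_0,u]\times[v,v_1]$, which is
$$\mathrm{sl}_\alpha(u,v)+\mathrm{sl}_\alpha(u_0,v_1)-\mathrm{sl}_\alpha(u_0,v)-\mathrm{sl}_\alpha(u,v_1).$$
Since $\pi_\alpha(v_1)\le u_0$, Lemma 2(d) shows that this is at most $\mathrm{sl}_\alpha(u,v)$. For type $\beta$, use $[u,u_1]\times[v_0,v]$ and the other half of Lemma 2(d). Lemma 9 now gives (4).

*Stored tables.* The first time a leaf occurs with a given type, we compute and store $F^+$. The multiplication by $K+ij$ takes $O(\log R)$ shifts and additions. The table does not depend on the phase, so later phases retrieve it from a search tree kept for its root. By Lemmas 7 and 8, all the tables together take $\tilde O(Vr/L)$ time.

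*Densities.* These are needed only if $R<\log^2n$. Let $L',p',K'$ be the parameters of Section 3.1 for $R$. Then $L'\ge r$, and $p'$ divides $p$.

Along with $F^+$ we store its densities, each a signed sum of four floats, rounded in base $K'$ and repacked. The leading base-$K'$ digit is found by binary search in $O(\log R)$ parallel steps, so this fits the same time bound.

In each phase we copy these arrays into place, row by row. There are at most $Vr$ cells, and the leaves have total perimeter $\tilde O(V)$. Copying therefore takes $\tilde O(V+Vr/L')=\tilde O(V)$ time. The densities of thin leaves come from the exact values computed next.

*Costs.* In each phase, four passes in the tube of each leaf give $G$ on its boundary, which for a thin leaf is the whole leaf. They also give $X_Q$ on the boundary of $Q$.

Let $Y_Q$ equal $X_Q$ on the boundary of $Q$ and zero in its interior, and extend it by clamping. Then $Y_Q=X_Q$ except in the interior of $Q$. The non-zero densities of $Y_Q$ lie on cells touching the boundary.

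Since $Y_Q$ vanishes on the row and column of the anchor, $Y_Q(u,v)$ is the sum of its densities over a quadrant. Naming a cell by its smallest corner $(u',v')$, the quadrant is $\{u'<u,\ v'\ge v\}$ for type $\alpha$ and $\{u'\ge u,\ v'<v\}$ for type $\beta$. All cells in these quadrants are within $R$ rows of $u$.

For each type and each group of $R$ rows, store these densities in a two-dimensional range tree. Each tree has $O(R^2)$ points, and there are $\tilde O(V)$ points in all. The trees give $\sum_QY_Q(e)$ in $O(\log^2R)$ time.

Given an arc $e$, find a leaf $Q_0$ containing it in $O(\log R)$ time. Then
$$G'(e)=\big(KG(e)+X_{Q_0}(e)\big)-Y_{Q_0}(e)+\sum_QY_Q(e),$$
where $X_{Q_0}=Y_{Q_0}=0$ if $Q_0$ is thin. For a thin leaf, the bracket is known. Otherwise, by (2), it is obtained from $F^+(e)$ and three boundary values.

The only arcs in no leaf are $(0,0)$ and $(\bar n,\bar n)$. There $G'=KG$, and $G$ is the cost of a unique path, which we compute directly. ∎

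## 6 The Viterbi Score for Cyclic Linear HMMs

A solution of the coarse trellis is only approximate for the given one. It is accurate enough, however, to confine some exact paths to nearly disjoint regions.

**Lemma 11.** *Given a solution of the coarse trellis, we can do the following in $\tilde O(V)$ time:*

(a) *find shortest paths for all starts in strips of mass zero;*

(b) *add cuts, with their paths, so that every new strip inside an old strip of mass $M$ has length 1 or mass at most $M/\sqrt K$.*

*Proof:* Put the coarse paths $P_0,\dots,P_n$ in order. Expand them into ordered paths of the given trellis by Lemma 3(c). Let $D'$ and $M'$ be the distances and masses of the coarse trellis, divided by $K$.

Fix a strip $[a,b]$ of mass $M$. Put $\theta=4R^4/K\le1/2$ and $\eta=4\theta M$. Consider a path across the chunks with start and end indices $s,z\in[a,b]$, and with excess $\xi$ under $G$. By (4) and Lemma 5, its coarse cost divided by $K$ is within $\theta(\xi+M)$ of its true cost. Hence $|D'(s,z)-D(s,z)|\le\theta M$, and a coarse shortest path has $(1-\theta)\xi\le2\theta M$. So, for $a\le s\le z\le b$,
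$$|M'(s,z)-M(s,z)|\le\eta,\qquad\text{and }P_s\text{ has excess at most }\eta.\tag{5}$$

*Choosing the cuts.* Set $i_0=a$. Let $i_{h+1}$ be the least $z\in(i_h,b]$ with $M'(i_h,z)>2\eta$, or $b$ if there is none. Stop on reaching $b$. By (5),
$$M(i_h,i_{h+1}-1)\le3\eta,\qquad M(i_h,i_{h+1})>\eta\ \text{ if }i_{h+1}<b.\tag{6}$$

Two passes in the coarse trellis between $P_i$ and $P_j$ give $D'(i,z)$ and $D'(z,i)$ for all $z\in[i,j]$. The values $D'(z,z)$ are known, so they give all the $M'(i,z)$. They cost $\tilde O(Z(i,j))$, where
$$Z(i,j)=\sum_t\big(P_j(t)-P_i(t)+j-i\big)$$
and $t$ runs over the coarse layers.

From $i=i_h$, start with the budget $Z(i,i+1)$ and double it repeatedly. Each time, use the largest $j\le b$ with $Z(i,j)$ within the budget. This finds $i_{h+1}$ in $\tilde O(Z(i_h,i_{h+1}))$ time. Since $Z$ is additive, the total over all strips is $\tilde O(V)$.

*Finding exact paths.* Let $s<z$ lie in $[a,b]$, with $M(s,z)>\eta$. Then every shortest path for $s$ lies weakly below $P_z$. Otherwise, exchanging tails by Lemma 2(b) and using (5) would give $M(s,z)\le\eta$. Likewise, every shortest path for $z$ lies weakly above $P_s$.

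By (6), each $i_h$ other than $a$ and $b$ therefore has a shortest path that lies between $C_a$ and $C_b$, above $P_{i_{h-1}}$, and below $P_{i_{h+1}}$. We omit the last restriction if $i_{h+1}=b$. In each layer, these regions cover every gap between adjacent nodes at most twice. Their total size over all strips is thus $O(V)$. One pass in each gives the path for the new cut $i_h$.

Put the paths in order. Then add every $i_{h+1}-1$ as a cut, using one pass between $C_{i_h}$ and $C_{i_{h+1}}$. By (6), each resulting strip has length 1 or mass at most
$$3\eta=48R^4M/K\le M/\sqrt K.$$
This proves (b). If $M=0$, then (5) shows that every $P_s$ in the strip is shortest, which proves (a). ∎

**Theorem 1.** *There is an absolute constant $c$ such that a presented $r$-trellis with $r\ge r_0$ can be solved deterministically in $O(V\sqrt r\,\log^cr)$ time.*

*Proof:* If $r\ge\log^2n$, use Lemma 3(b). Otherwise find $C_0$ and $C_n$ by two passes, and repeat the following phase:

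1. Compute $\alpha$ and $\beta$.
2. Present the coarse trellis by Lemma 10.
3. Solve it recursively.
4. Apply Lemma 11.

Masses are non-negative integers of $O(\omega)$ bits. After $O(\omega/p)=O(L)$ phases, every strip has length 1 or mass zero. One more phase finds the remaining paths by Lemma 11(a).

The numbers stay short during the recursion. If the given costs have absolute value at most $U$, then $|G|\le RU$ and $F\le4RU$, so $|G'|\le K^2U$. A level of recursion thus adds at most $2\omega/L$ bits. Since $r$ is raised to the fourth power at each level, all the levels together add at most $\omega$ bits. The same implicit constants therefore hold at every level.

Let $\tau(r,V)$ be the running time. Apart from the recursive calls, the work is $\tilde O(VL+Vr/L)=\tilde O(V\sqrt r)$. For some constants $C$ and $c$ independent of $r_0$,
$$\tau(r,V)\le CV\sqrt r\,\log^cr+C\sqrt r\;\tau(r^4,V/r^3).$$
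Assume inductively that $\tau(R,V')\le2CV'\sqrt R\log^cR$. The second term is then at most $2\cdot4^cC^2Vr^{-1/2}\log^cr$. This is at most the first term once $r_0\ge2\cdot4^cC$, which closes the induction. ∎

**Theorem 2.** *Let $\lambda$ be an LHMM with $n$ states over $w$ symbols, and let $x$ have length $m$. Suppose the costs of $\lambda$ are $\infty$ or fixed-point numbers of $O(1)$ words, each accessible in constant time. Put $k=\max\{2,\log m/\log(w+1)\}$. The cost of the cyclic Viterbi score and an optimal cyclic alignment can be computed deterministically on the word RAM in time*
$$O\!\left(m+\frac{mn\,(\log k)^c}{\sqrt k}\right).$$

*Proof:* We may assume $m\ge r_0$. Pad the extended trellis to $\bar m$ steps, where $\bar m$ is the least power of two with $\bar m\ge2m$. In a padding step, staying is free and advancing is forbidden. By Lemma 2(b), merging every $r$ steps gives an $r$-trellis, with $V=O(mn/r)$.

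If $k<2r_0$, take $r=r_0$ and present this trellis directly in $O(mn)$ time.

Otherwise let $r$ be the largest power of two not exceeding $k/2$. A merged matrix depends only on its block of $r$ symbols. Counting the padding symbol, there are at most $(w+1)^r\le\sqrt m$ possible blocks. For each block, compute all costs, back-pointers and packed densities in $O(nr^2)$ time. The total is $O(n\sqrt m\log^2m)=O(mn/\sqrt k)$. One scan of $x$ links each step to its table.

In both cases, Theorem 1 solves the trellis in $O(mn(\log k)^c/\sqrt k)$ time. Select the cheapest path and expand it with the back-pointers in $O(m)$ time. If it contains a forbidden arc, the score is zero. Otherwise Lemma 1 turns it into an optimal cyclic alignment. ∎

The choice $r=r_0$ does not use the alphabet, so it also gives $O(mn)$ time for continuous emissions whose fixed-point costs take constant time to evaluate. Theorem 2 likewise bounds the time per sequence of the alignment step in the segmental K-means training of [1].

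If the model is specified by real probabilities, their logarithms must first be rounded. An alignment has $2m$ factors, so rounding to multiples of $\varepsilon/4m$ yields an alignment of probability at least $2^{-\varepsilon}P([x]\,|\,[\lambda])$. The costs have $O(\log m)$ bits when $1/\varepsilon$ and the finite negative log-probabilities are polynomial in $m$.

## 7 Conclusions

For fixed-point log-probabilities on the word RAM, the $O(mn\log n)$ bound of [1] improves to $O(m+mn/(\log m)^{1/2-o(1)})$ over any fixed alphabet. The new bound is $o(mn)$ whenever $w=m^{o(1)}$ and $n\to\infty$, and it is never worse than $O(mn)$.

The result is asymptotic. Its constants are large, and we report no experiments. We leave open whether the saving can be raised from about $\sqrt k$ to about $k$, and whether a similar bound holds for arbitrary real costs.

## References

1. Palazón, V., Marzal, A., Vilar, J.M.: Cyclic linear hidden Markov models for shape classification. In: PSIVT (2007)
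2. Maes, M.: On a cyclic string-to-string correction problem. Information Processing Letters 35 (1990)
3. Fuchs, H., Kedem, Z.M., Uselton, S.P.: Optimal surface reconstruction from planar contours. Communications of the ACM 20 (1977)
4. Italiano, G.F., Nussbaum, Y., Sankowski, P., Wulff-Nilsen, C.: Improved algorithms for min cut and max flow in undirected planar graphs. In: STOC (2011)
5. Mozes, S., Nikolaev, K., Nussbaum, Y., Weimann, O.: Minimum cut of directed planar graphs in O(n log log n) time. In: SODA (2018). arXiv:1512.02068
6. Schmidt, J.P.: All highest scoring paths in weighted grid graphs and their application to finding all approximate repeats in strings. SIAM Journal on Computing 27 (1998)
7. Tiskin, A.: Semi-local string comparison: algorithmic techniques and applications. arXiv:0707.3619
8. Crochemore, M., Landau, G.M., Ziv-Ukelson, M.: A subquadratic sequence alignment algorithm for unrestricted scoring matrices. SIAM Journal on Computing 32 (2003)
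9. Lifshits, Y., Mozes, S., Weimann, O., Ziv-Ukelson, M.: Speeding up HMM decoding and training by exploiting sequence repetitions. Algorithmica 54 (2009)
10. Apostolico, A., Atallah, M.J., Larmore, L.L., McFaddin, S.: Efficient parallel algorithms for string editing and related problems. SIAM Journal on Computing 19 (1990)
11. Gabow, H.N., Tarjan, R.E.: Faster scaling algorithms for network problems. SIAM Journal on Computing 18 (1989)
12. Albers, S., Hagerup, T.: Improved parallel integer sorting without concurrent writing. Information and Computation 136 (1997)
13. Gawrychowski, P., Gorbachev, E., Kociumaka, T.: Core-sparse Monge matrix multiplication: improved algorithm and applications. arXiv:2408.04613
14. Gorbachev, E.: Edit distance approximation: subquadratic factor three and Monge approximation schemes. arXiv:2610.01311
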